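\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\sER}{\textsf{succ-}\exists\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\paragraph}[1]{\textbf{#1}.}

\title{Counting the Convex Linear Regions of a ReLU Network\\ Is Complete for the Succinct Existential Theory of the Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
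\noindent
The number of convex regions of a ReLU network is the least number of cells in a polyhedral complex on whose cells the network is affine. Stargalla, Hertrich, and Reichman proved that computing this number is \textsf{\#P}-hard, and asked whether it can be computed in exponential time, or at all. We determine its complexity. For every fixed number $L\geq 2$ of hidden layers, deciding whether a network has at most $K$ convex regions is complete for $\sER$, that is, for nondeterministic exponential time on a real RAM. In particular, counting regions is \textsf{NEXP}-hard and, unconditionally, cannot be done in polynomial time, while exponential \emph{space} suffices. With two hidden layers and only $14$ inputs, the decision problem is $\ER$-complete.
\end{abstract}

\section{Introduction}

A neural network with rectified linear unit (ReLU) activations computes a continuous piecewise linear (CPWL) function. Since \cite{pascanu,montufar}, the number of \emph{linear regions} of this function has served to compare architectures and to quantify what a particular network expresses. It is therefore natural to ask how difficult it is to compute this number from the weights.

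Stargalla, Hertrich, and Reichman \cite{shr} studied this question for six inequivalent notions of a region. They proved that counting is \textsf{\#P}-hard for all six. For the four notions that depend only on the computed function, they also proved that deciding whether the count exceeds a threshold is \textsf{NP}-hard with two hidden layers. Algorithms are known for five of the six notions.

The exception is the number of \emph{convex regions}, the size of a smallest polyhedral complex on whose cells the network is affine. It measures how large a conforming mesh must be in order to represent the function. The smallest complex need not be unique, and its cuts need not follow any neuron, so there is no evident finite set of candidates to search. The first open problem in \cite[Section 7]{shr} asks whether this number can be computed in exponential time, and whether it is computable in the first place. We answer both questions by giving matching lower and upper bounds.

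\subsection{Our Contributions}

\paragraph{Complexity of counting regions with two hidden layers}
In Section~\ref{sec:hard}, we prove that deciding whether a network with two hidden layers has at most $K$ convex regions is hard for the class $\sER$, which lies between \textsf{NEXP} and \textsf{EXPSPACE}. For convex regions, this raises the \textsf{\#P}- and \textsf{NP}-hardness of \cite[Theorems 4.2 and 5.3]{shr} to \textsf{NEXP}-hardness, with the threshold now part of the input. Hence there is no exponential-time counting algorithm unless $\textsf{EXP}=\textsf{NEXP}$. We also obtain a superpolynomial time lower bound that needs no complexity assumption. The depth is optimal, since counting convex regions with one hidden layer is in \textsf{\#P} \cite[Theorem 4.2]{shr}.

\paragraph{Complexity of counting regions in fixed dimension}
If the depth and the input dimension are constant, all activation patterns of a network can be listed in polynomial time. We show that the decision problem for convex regions is nevertheless $\ER$-hard, and so \textsf{NP}-hard, with two hidden layers and $14$ inputs. The same construction gives a network with rational weights for which every smallest complex is irrational.

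\paragraph{Counting regions using exponential space}
In Section~\ref{sec:space}, we show that both lower bounds are tight. The decision problem is in $\sER$ for arbitrary networks, and in $\ER$ for fixed depth and dimension. In particular, the number of convex regions is computable.

All our results concern convex regions. Four of the other five notions admit exponential-time algorithms \cite[Section 6.2]{shr}, so our \textsf{NEXP}-hardness cannot extend to those unless $\textsf{EXP}=\textsf{NEXP}$.

\subsection{Related work}

The closest work is \cite{shr}, which strengthened an \textsf{NP}-hardness result of Wang \cite{wang} for networks of logarithmic depth and also proved hardness of approximation. As observed there, results of Froese et al.\ \cite{froese} imply W[1]-hardness with respect to the input dimension. This left open the possibility of a polynomial-time algorithm for each fixed dimension and depth. Brunck et al.\ \cite{brunck} recently showed that two hidden layers can represent every CPWL function. We need networks of polynomial size for functions with exponentially many pieces, and we construct them directly.

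Convex decompositions of explicitly given sets are a classical topic. Partitioning a polygon into the fewest convex pieces takes polynomial time if the polygon has no holes \cite{chazelle} and is \textsf{NP}-hard otherwise \cite{lingas}. Finding a smallest triangulation of a $3$-polytope is \textsf{NP}-hard \cite{below}, and covering a polygon by a given number of convex sets is $\ER$-complete \cite{abrahamsen}. The class $\sER$ was introduced by van der Zander, Bl\"aser, and Li\'skiewicz \cite{zander} for problems in probabilistic reasoning, and characterized by machines in \cite{blaeser}.

We borrow several ideas. Storing information in the way a reflex corner is cut is familiar from \cite{lingas,abrahamsen}. To place a gadget at each satisfying assignment of a formula, we combine clause penalties with a distance penalty as in \cite[Lemma 5.2]{shr}, which builds on \cite{katz,wang}. From Abrahamsen, Adamaszek, and Miltzow \cite{aam} we take the simulation of multiplication by inversion, and the use of barycenters in an arrangement to remove a universal quantifier. The main new ingredients are a small network whose optimal complexes have exponentially many independent real parameters, and a way to impose inequalities on these parameters while keeping an exact count of the cells.

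\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $P^\circ$ and $\overline P$ for the interior and closure of a set $P$.

\paragraph{Polyhedral complexes and CPWL functions}
All our polyhedral complexes cover the ambient space, and we describe them by their maximal members. Thus a \emph{complex} in $\RR^n$ is a finite set of full-dimensional polyhedra, called \emph{cells}, that cover $\RR^n$ and pairwise intersect in a common, possibly empty, face. The polyhedra may have real coefficients. We use the following standard facts.
\begin{itemize}
\item Each facet of a cell is a facet of exactly one other cell.
\item Distinct cells have disjoint interiors. They are therefore separated by a hyperplane, and this hyperplane contains their intersection.
\item Products of complexes are complexes.
\item For an affine subspace $Z$, the distinct intersections of cells with $Z$ that are full-dimensional in $Z$ form a complex in $Z$, the \emph{trace} on $Z$.
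\end{itemize}
A complex is \emph{compatible} with a function $f$ if $f$ is affine on each cell. A \emph{breakpoint} of $f$ is a point that has no neighborhood on which $f$ is affine. The breakpoints form a closed set that avoids the interiors of the cells of every compatible complex.

\begin{lemma}\label{lem:refine}
Let $\cP$ be a complex, and let $\psi$ be a function that is, on each $P\in\cP$, the maximum of a finite set $\Lambda_P$ of affine functions. The full-dimensional sets of the form $\{p\in P:\psi(p)=\ell(p)\}$, with $P\in\cP$ and $\ell\in\Lambda_P$, form a complex.
\end{lemma}
\begin{proof}
These sets are polyhedra and cover the space. Let $C$ and $C'$ be two of them, given by $(P,\ell)$ and $(P',\ell')$. Since $P\cap P'$ is a face of $P$, the set $C\cap P'$ is a face of $C$. On this face, $\ell-\ell'=\psi-\ell'\geq0$, with equality precisely on $C\cap C'$. So $C\cap C'$ is a face of $C$, and by symmetry of $C'$.
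\end{proof}

\paragraph{ReLU networks}
A network $N$ with $n$ inputs and $L$ hidden layers computes a function $f_N:\RR^n\to\RR$ by composing $L+1$ rational affine maps, with $z\mapsto\max(0,z)$ applied to each coordinate between consecutive maps. Its binary encoding size is $\langle N\rangle$. The \emph{activation pattern} of an input records which hidden neurons have positive output. Once a pattern is fixed, the output and all preactivations are given by affine functions, which can be computed in polynomial time \cite[Section 6.1]{shr}.

\paragraph{Computational complexity}
The class $\ER$ consists of the problems that reduce to deciding an existential sentence over the ordered field of reals. The class $\sER$ is defined in the same way, except that the sentence may be exponentially long and is described by a Boolean circuit. Reductions between decision problems are polynomial-time many-one reductions. One has \cite{zander}
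\[
\textsf{NP}\subseteq\ER\subseteq\textsf{PSPACE}\subseteq\textsf{EXP}\subseteq\textsf{NEXP}\subseteq\sER\subseteq\textsf{EXPSPACE}.
\]

A \emph{bounded system} is a set of equations of the forms $X_i=1/8$, $X_i+X_j=X_l$, and $X_iX_j=X_l$ in variables ranging over $[-1/8,1/8]$. It is \emph{explicit} if the equations are listed. It is \emph{succinct} if it has $2^M$ equations of each form, and Boolean circuits compute the indices of the variables in an equation from its $M$-bit number. We rely on the following two results.

\begin{theorem}[{\cite[Section 3]{aam}, \cite[Lemmas 6.3 and 6.4]{zander}}]\label{thm:systems}
Solvability is $\ER$-complete for explicit bounded systems and $\sER$-complete for succinct bounded systems.
\end{theorem}

\begin{theorem}[{\cite{erickson}, \cite[Lemma 2]{blaeser}}]\label{thm:ram}
Consider real RAMs that can guess words and real numbers, and that perform exact arithmetic and comparisons at unit cost. The languages they accept in polynomial time form $\ER$. Those they accept in time $2^{\mathrm{poly}}$ form $\sER$.
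\end{theorem}

\section{Definitions of linear regions}\label{sec:def}

We use the third of the six definitions in \cite{shr}.

\begin{definition}[Convex Regions]
The \emph{number of convex regions} $R_3(N)$ of a network $N$ is the least number of cells in a complex compatible with $f_N$.
\end{definition}

The other five definitions count activation patterns, full-dimensional activation regions, open or closed connected regions, or distinct affine pieces. Each of them counts a canonical family of sets, whereas $R_3(N)$ is an optimum over a continuum of complexes. The only relation between the definitions that we need is that $R_3(N)$ is at most the number of activation patterns \cite[Theorem 3.6]{shr}. We study the following problems.

\textsc{Convex region decision}\\
\textbf{Input:} A ReLU network $N$ and an integer $K$ in binary.\\
\textbf{Question:} Is $R_3(N)\leq K$?

\textsc{Convex region counting}\\
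\textbf{Input:} A ReLU network $N$.\\
\textbf{Question:} What is $R_3(N)$?

\section{Counting regions: two hidden layers}\label{sec:hard}

Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $L\geq2$. For networks with $L$ hidden layers, \textsc{Convex region decision} is
\begin{enumerate}
\item[(a)] $\sER$-complete if the input dimension is unrestricted;
\item[(b)] $\ER$-complete if the input dimension is $14$.
\end{enumerate}
\end{theorem}

This section proves hardness, using one construction for both parts. Membership is Theorem~\ref{thm:upper}.

\textbf{Proof idea.}
The complement of a thin wedge in the plane is not convex. A ray from the tip of the wedge cuts it into two convex pieces, and the slope of this ray can be chosen freely in an interval. We construct a function with many such wedges, one for each \emph{address}. Its smallest complexes are obtained by choosing one slope per address, and these slopes are our real variables.

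We add four such functions on separate inputs, so that any four addresses meet somewhere in the product space. At a meeting point we can put a small bump, which meets a known number of cells if the slopes satisfy a given inequality and more cells otherwise. Finally, we add inputs that replicate all cells many times, except those inside the bumps. It is then too expensive to deviate from the intended structure in order to save cells in a bump.

\subsection{Encoding real variables}

Fix $\theta=10^{-6}$ and $b=4/\theta$. Let $k\geq1$ and $q\geq2$ be integers, and let $10^{-4}\leq\rho\leq10^{-1}$. The set of \emph{addresses} is
\[
A=\{0,2b,4b,\dots,2(q-1)b\}^k,
\]
and $\dist(x)$ is the $\ell_1$-distance from $x\in\RR^k$ to $A$. On $V=\RR^k\times\RR\times\RR$, with points $u=(x,t,y)$, define
\[
\lambda=2-\dist(x)-|t|,\qquad h_0=t,\qquad h_1=t-1-y.
\]
Let $\mathcal H$ consist of the affine functions
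\[
x_i-jb\quad(i\in[k],\ 0\leq j\leq 2q-2),\qquad h_0,\qquad h_1,\qquad y-\rho,\qquad y+\rho.
\]
Their zero sets are the \emph{walls}. Our gadget is the function
\[
g(u)=\sum_{h\in\mathcal H}|h(u)|+\max\bigl(0,\,-\theta\lambda(u)-|y|\bigr).
\]

The walls cut $V$ into closed cells, which we call \emph{blocks}. A block is the product of one of $(2q)^k$ boxes in $\RR^k$ and one of ten polygons in the $(t,y)$-plane, both possibly unbounded. Three polygons lie in $y\geq\rho$, four in $y\leq-\rho$, and three in $|y|\leq\rho$. Blocks of the last kind are \emph{central}.

Each box contains exactly one $a\in A$, the address of the block. On the box, $\dist(x)=\|x-a\|_1$ is affine, and it takes every value in $(0,b)$ in the interior. In particular, $\lambda$ agrees on a block $B$ with a nonconstant affine function $\lambda_B$ that does not involve $y$. Where blocks with different addresses meet, we have $\dist(x)\geq b$ and hence $\lambda<0$.

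We count cells by means of open sets that cannot share a cell. A \emph{core} is a nonempty set obtained by intersecting $B^\circ\cap\{\lambda<0\}$, for a block $B$, with one of the four conditions
\begin{equation}\label{eq:cores}
y>-\theta\lambda,\qquad 0<y<-\theta\lambda,\qquad \theta\lambda<y<0,\qquad y<\theta\lambda.
\end{equation}
Cores of the first and last kind are \emph{upper} and \emph{lower} cores. The others are \emph{wedge} cores.

\begin{lemma}\label{lem:cores}
Let $\kappa=26(2q)^k$.
\begin{enumerate}
\item[(i)] The breakpoints of $g$ are the points on walls and the points with $\lambda\leq0$ and $y\in\{0,\theta\lambda,-\theta\lambda\}$.
\item[(ii)] Each central block contains four cores and each other block contains two, so there are $\kappa$ cores. The union of their closures is connected.
\item[(iii)] A full-dimensional polyhedron without breakpoints of $g$ in its interior lies in a block and meets at most one core.
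\end{enumerate}
\end{lemma}
\begin{proof}
(i) In the interior of a block the sum over $\mathcal H$ is affine, and $\lambda$ and $y$ are independent affine functions. This gives the stated breakpoints there. Near a generic point of a wall $\{h=0\}$, the function $g$ is an affine function plus $\alpha|h|$ with $\alpha\in\{1,1-\theta,1+\theta\}$. Such a point is a breakpoint, and by closedness so is every point of the wall.

(ii) Each of the ten polygons has a vertex among $(0,\pm\rho)$, $(1+\rho,\rho)$, $(1-\rho,-\rho)$, and $(0,-1)$. It therefore has an interior point with $|t|<2$ and $0<|y|<2$. In a central polygon both signs of $y$ are available, while any other polygon has only one sign. Fix such a point and let $x$ vary in the interior of the box. Then $-\theta\lambda$ takes all values in $(0,\theta(b-2))$, an interval containing $(0,3)$. So both conditions in \eqref{eq:cores} with the given sign of $y$ occur. This gives $3\cdot4+7\cdot2=26$ cores per box.

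The closures of the cores have union $\{\lambda\leq0\}$. From any point of this set we can increase $|t|$ until $|t|\geq2$ without leaving it. The set contains the halfspaces $t\geq2$ and $t\leq-2$, and joins them by any line in direction $t$ on which $\dist(x)\geq2$.

(iii) The interior of the polyhedron avoids the walls, so it lies in some $B^\circ$. Its intersection with $\{\lambda_B<0\}$ is convex and contains no breakpoint, so it meets at most one core. Finally, a full-dimensional polyhedron meets an open set only if its interior does.
\end{proof}

For $|\sigma|\leq\theta$, divide the $(\lambda,y)$-plane into the four sectors
\begin{align*}
S^+_\sigma&=\{y\geq\sigma\lambda,\ y\geq-\theta\lambda\}, & G^+&=\{0\leq y\leq-\theta\lambda\},\\
S^-_\sigma&=\{y\leq\sigma\lambda,\ y\leq\theta\lambda\}, & G^-&=\{\theta\lambda\leq y\leq0\}.
\end{align*}
They cover the plane and have disjoint interiors. In the halfplane $\lambda<0$ they do not depend on $\sigma$. If $|\sigma|<\theta$, they form a complex.

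Given $s:A\to[-\theta,\theta]$, split every block with address $a$ according to the sector, for $\sigma=s(a)$, that contains $(\lambda,y)$. Let $\cC(s)$ be the set of full-dimensional pieces. Since $\lambda\leq2$ and $2\theta<\rho$, the cut $\{y=\sigma\lambda,\ \lambda\geq0\}$ meets only central blocks. Thus a central block has four pieces, any other block has two, and each piece contains exactly one core.

Every central block has interior points with $\lambda=y=0$: take the appropriate $t\in\{-1,1/2,3/2\}$ and choose $x$ with $\dist(x)=2-|t|$. Its pieces for $S^+_\sigma$ and $S^-_\sigma$ therefore meet in a set that spans the hyperplane $y=\sigma\lambda_B$. In particular, $\cC(s)$ determines $s$.

A slope can be read off along either of the segments
\[
E_{a,e}=\{x=a,\ h_e=0,\ |y|\leq\rho\},\qquad e\in\{0,1\}.
\]
We have $\lambda=2$ on $E_{a,0}$ and $\lambda=1-y$ on $E_{a,1}$. The cut of slope $\sigma$ thus crosses $E_{a,e}$ at $y=\varphi_e(\sigma)$, where
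\[
\varphi_0(\sigma)=2\sigma,\qquad\varphi_1(\sigma)=\frac{\sigma}{1+\sigma}.
\]
On $[-\theta,\theta]$, both maps are injective and have absolute value at most $2\theta$. The map $\varphi_1$ is the only source of nonlinear constraints in the reduction.

\begin{lemma}\label{lem:gadget}
If $|s(a)|<\theta$ for all $a$, then $\cC(s)$ is a complex with $\kappa$ cells that is compatible with $g$. Conversely, every complex with at most $\kappa$ cells that is compatible with $g$ equals $\cC(s)$ for some $s:A\to[-\theta,\theta]$.
\end{lemma}
\begin{proof}
The function $g$ is affine on each piece. Consider two pieces, given by blocks $B,B'$ and sectors $S,S'$. Their intersection is $\{u\in B\cap B':(\lambda,y)\in S\cap S'\}$. We may assume that $S$ and $S'$ belong to the same slope, since otherwise the addresses differ and $\lambda<0$ on $B\cap B'$. Now $B\cap B'$ is a common face of the blocks, $S\cap S'$ is a common face of the sectors, and $(\lambda,y)$ is affine on each block. So the intersection is a face of both pieces.

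Conversely, let $\cP$ be compatible with $g$ and have at most $\kappa$ cells. By Lemma~\ref{lem:cores}, each core meets exactly one cell, and is therefore contained in it. These are all the cells, and each lies in a block. The boundary of a wedge core consists of breakpoints, so its cell is its closure. In a noncentral block, the one remaining cell is the closure of the rest of the block.

Let $B$ be central, and let $C^+$ and $C^-$ be the cells of its upper and lower core. Choose a nonconstant affine function $\ell$ that is nonnegative on $C^+$ and nonpositive on $C^-$. Both cells contain the nonempty set $B^\circ\cap\{\lambda=y=0\}$, so $\ell=\alpha y+\alpha'\lambda_B$ for some $\alpha,\alpha'$. For small $\varepsilon>0$, the cell $C^\pm$ contains a point with $(\lambda,y)=\varepsilon(-1,\pm\theta)$. Evaluating $\ell$ at these points gives $|\alpha'|\leq\alpha\theta$. Hence $\alpha>0$, and $\sigma_B=-\alpha'/\alpha$ lies in $[-\theta,\theta]$. The interior of $C^+$ avoids the two wedge cells and the halfspace $y\leq\sigma_B\lambda_B$. So $C^+$ lies in the piece of $B$ for $S^+_{\sigma_B}$, and likewise $C^-$ lies in the piece for $S^-_{\sigma_B}$. Both inclusions are equalities because the four cells cover $B$.

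It remains to show that $\sigma_B$ depends only on the address $a$ of $B$. If $B$ contains $E_{a,e}$, then $C^+$ meets the line through $E_{a,e}$ in the segment $\varphi_e(\sigma_B)\leq y\leq\rho$. Any two segments of this form overlap in more than a point. They are cells of the trace on this line, so they are equal. Thus all central blocks containing $E_{a,e}$ have the same slope. Every central block with address $a$ contains $E_{a,0}$ or $E_{a,1}$, and those between the walls $h_0=0$ and $h_1=0$ contain both.
\end{proof}

\subsection{Encoding constraints}

We use four copies of the gadget, with the same addresses and with $\rho_j=10^{-j}$ for $j\in[4]$. We mark the objects of copy $j$ by a subscript, and from now on write $u=(u_1,\dots,u_4)\in V^4$ with $u_j=(x_j,t_j,y_j)$. An \emph{assignment} is a tuple $s=(s_1,\dots,s_4)$ of maps $A\to[-\theta,\theta]$. It is \emph{strict} if it avoids the values $\pm\theta$. Let $\cQ(s)$ be the set of the $\kappa^4$ products $Q_1\times\dots\times Q_4$ with $Q_j\in\cC_j(s_j)$.

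\begin{definition}[Test]
A \emph{test} is an inequality
\[
\sum_{j=1}^4c_j\,\varphi_e\bigl(s_j(a_j)\bigr)\leq c_0
\]
with $e\in\{0,1\}$, $c_1,\dots,c_4\in\{0,\pm1,\pm2\}$, and rational $c_0\in[-\theta,\theta]$. Its \emph{type} is $(e,c_0,\dots,c_4)$ and its \emph{location} is $(a_1,\dots,a_4)\in A^4$. A \emph{test system} is a set of tests with pairwise different locations.
\end{definition}

For $q=2$, we identify addresses with bit strings by dividing by $2b$.

\begin{lemma}\label{lem:algebra}
For every bounded system $\Phi$ there is a test system $\Gamma$ with the following properties. If $\Phi$ is solvable, a strict assignment satisfies $\Gamma$. If any assignment $s$ satisfies $\Gamma$, then the values of $2s_1/\theta$ at designated addresses solve $\Phi$. Moreover:
\begin{enumerate}
\item[(a)] If $\Phi$ is succinct, then $q=2$, $k$ is polynomially bounded, and $\Gamma$ is the disjoint union of a constant number of families, each of a single type. For each family we can compute in polynomial time its type, its size, and a CNF formula on $4k$ bits whose satisfying assignments are exactly its locations.
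\item[(b)] If $\Phi$ is explicit, then $k=1$, $q$ is polynomially bounded, and $\Gamma$ can be listed in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\eta=\theta/2$. Introduce an unknown $o$ with the constraint $o=\eta$. For each $X_i$, introduce an unknown $z_i$ that stands for $\eta X_i$, with the constraints $\pm z_i\leq\eta/8$. The linear equations of $\Phi$ become $z_i=\eta/8$ and $z_i+z_j=z_l$.

For $|p|<1$ we have $\varphi_1(p)+\varphi_1(-p)=-2p^2/(1-p^2)=2\varphi_1(-p^2)$. For unknowns in $[-\theta,\theta]$, the constraints
\begin{equation}\label{eq:square}
p+\bar p=0,\qquad\varphi_1(p)+\varphi_1(\bar p)=2\varphi_1(p')
\end{equation}
therefore say exactly that $\bar p=-p$ and $p'=-p^2$. For each equation $X_iX_j=X_l$, introduce fresh unknowns $r$ and $p_\mu,\bar p_\mu,p_\mu'$ for $\mu\in[4]$. Impose \eqref{eq:square} on each of the four triples, together with
\[
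p_1=z_i+z_j,\quad p_2=z_i-z_j,\quad p_3=z_l+o,\quad p_4=z_l-o,\quad r=p_1'-p_2',\quad r=p_3'-p_4'.
\]
The last two constraints give $-4z_iz_j=r=-4\eta z_l$, which is equivalent to $X_iX_j=X_l$. A solution of $\Phi$ gives every unknown a value of absolute value at most $9\eta/8<\theta$.

Give each unknown its own address, and require $s_1(a)=s_2(a)$ and $s_1(a)=s_3(a)$ at these addresses. Each constraint above has at most three nonconstant terms. Read its $j$-th term from $s_j$, multiply each linear constraint by $2$ to express it through $\varphi_0$, and write each equation as two inequalities. Unused positions $j\leq3$ get coefficient and address zero. We obtain tests with $c_4=0$, so $a_4$ is free and can serve to make the locations different. In case (b), it suffices to number the tests and use the number as $a_4$.

In case (a), name each unknown by a tag for its role and the index of the variable or equation it belongs to. Make all names the same length, and impose the equations $s_1(a)=s_2(a)$ and $s_1(a)=s_3(a)$ for all strings of this length. The tests then fall into a constant number of families of a single type. Each family is indexed by all bit strings $i$ of some length $M'$, and a circuit of polynomial size computes from $i$ the names to be used as $a_1,a_2,a_3$. Let $a_4$ consist of a fixed-length identifier of the family, the string $i$, and the values of all gates of this circuit on input $i$. Pad all addresses with zeros to a common length $k$. The locations are now different. Those of one family are described by clauses stating that each gate is evaluated correctly, that $a_1,a_2,a_3$ agree with the outputs, and that the identifier and padding are correct. The family has $2^{M'}$ members.
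\end{proof}

For a test $\gamma$, define
\[
D_j(u_j)=\|x_j-a_j\|_1+|h_e(u_j)|+\max(0,|y_j|-\rho_j),\qquad
\beta_\gamma(u)=-c_0+\sum_{j=1}^4\bigl(c_jy_j-3D_j(u_j)\bigr).
\]
The function $D_j$ vanishes exactly on the segment $E_{a_j,e}$ of copy $j$. Since $c_jy_j\leq2\rho_j+2D_j$ and $\theta+2\sum_j\rho_j<1/4$, we have
\begin{equation}\label{eq:small}
\beta_\gamma(u)<\frac14-\sum_{j=1}^4D_j(u_j).
\end{equation}
We call $\{\beta_\gamma>0\}$ the \emph{bump} of $\gamma$. By \eqref{eq:small}, a product of four blocks can meet this bump only if their addresses form the location of $\gamma$, and then $\beta_\gamma$ is affine on the product. For a test system $\Gamma$, put
\[
\beta=\sum_{\gamma\in\Gamma}\max(0,\beta_\gamma).
\]
Each product of blocks meets at most one bump. Thus $0\leq\beta<1/4$, and on each product of blocks $\beta$ is the maximum of $0$ and one affine function. Let $\nu(s)$ be the number of members of $\cQ(s)$ that meet $\{\beta>0\}$.

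\begin{lemma}\label{lem:count}
Let $\Gamma$ be a test system.
\begin{enumerate}
\item[(i)] For each test and each $j$, the function $\lambda$ is positive on $\{D_j<1/4\}$. The only walls meeting this set are the $k$ coordinate walls through $a_j$, the wall $h_e=0$, and the walls $y=\pm\rho_j$.
\item[(ii)] There is an integer $\nu_0$ such that $\nu(s)\geq\nu_0$ for every assignment $s$, with equality if and only if $s$ satisfies $\Gamma$. It can be computed from the number of tests of each type, in time polynomial in $k$ and the length of these data.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a test and a copy $j$, drop the subscript $j$, and put $\xi=\|x-a\|_1$. On $\{D<1/4\}$, both $|y|$ and $\xi+|t-e|$ are at most $\rho+D<0.35$. Hence $\lambda>0$ and $h_{1-e}\neq0$ there, which proves (i).

Let $\sigma=s(a)$ and $\varphi=\varphi_e(\sigma)$. By (i), a member of $\cC(s)$ that meets $\{D<1/4\}$ is specified by the signs of the $k$ coordinates of $x-a$, the sign of $h_e$, and one of the four layers
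\[
y\leq-\rho,\qquad-\rho\leq y\leq\sigma\lambda,\qquad\sigma\lambda\leq y\leq\rho,\qquad y\geq\rho.
\]
All $4\cdot2^{k+1}$ combinations occur. According to its layer, the member meets $E_{a,e}$ in the points whose $y$-coordinate lies in
\[
I=\{-\rho\},\qquad I=[-\rho,\varphi],\qquad I=[\varphi,\rho],\qquad\text{or}\qquad I=\{\rho\}.
\]
We claim that each point of the member with $D<1/4$ has its $y$-coordinate within distance $D$ of $I$. For the endpoints $\pm\rho$, this follows from $|y|\leq\rho+D$. For the endpoint $\varphi$, use
\[
y-\sigma\lambda=
\begin{cases}
(y-\varphi)+\sigma(\xi+|h_0|)&\text{if }e=0,\\
(1+\sigma)(y-\varphi)+\sigma(\xi+h_1)&\text{if }e=1.
\end{cases}
\]
This shows that $y\geq\sigma\lambda$ implies $y\geq\varphi-D$, and that $y\leq\sigma\lambda$ implies $y\leq\varphi+D$, proving the claim.

As $|c|\leq2$, the maximum of $cy-3D$ over these points is therefore $\max_{y\in I}cy$. For the four layers, in a suitable order, the maxima are
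\begin{equation}\label{eq:list}
-|c|\rho,\qquad c\varphi,\qquad|c|\rho,\qquad|c|\rho.
\end{equation}
Now restore the subscripts. By \eqref{eq:small}, the number of members of $\cQ(s)$ meeting the bump is $2^{4(k+1)}$ times the number of ways to choose, for each $j$, one of the four positions in \eqref{eq:list} so that the chosen entries sum to more than $c_0$.

Label the four positions by $-1,0,1,1$, and let $\epsilon_j$ be the label chosen for copy $j$. The sum of the chosen entries minus $c_0$ differs from
\[
\Delta=\sum_{j=1}^4\epsilon_j|c_j|10^{-j}
\]
by at most $17\theta<10^{-4}$. If $\Delta\neq0$, then $|\Delta|\geq10^{-4}$, so the choice counts exactly when $\Delta>0$, whatever $s$ is. Since $|c_j|\leq2$, we have $\Delta=0$ exactly when $\epsilon_j=0$ for all $j$ with $c_j\neq0$. Such choices exist, and they count exactly when $\sum_jc_j\varphi_e(s_j(a_j))>c_0$, that is, when $s$ violates the test.

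Let $\nu_0$ be the sum over all tests of $2^{4(k+1)}$ times the number of choices with $\Delta>0$. Each summand is found by inspecting $4^4$ choices for the type. No member of $\cQ(s)$ meets two bumps, so (ii) follows.
\end{proof}

\subsection{Counting the cells}

We add inputs $w\in\RR^m$ and a piecewise linear norm on them. In the two cases of Lemma~\ref{lem:algebra}, take
\[
\text{(a)}\quad m=8k+19,\quad\|w\|=\sum_{i=1}^m|w_i|;\qquad\qquad
\text{(b)}\quad m=2,\quad\|w\|=\sum_{i=1}^{\kappa^4}|w_1+iw_2|.
\]
The breakpoints of the norm form a union of hyperplanes, whose complement consists of $W$ open cones that we call \emph{chambers}. Here $W=2^m$ in case (a) and $W=2\kappa^4$ in case (b). Since $26^4<2^{19}$, we have $W>\kappa^4$ in both cases. The function of our reduction is
\begin{equation}\label{eq:f}
f(u,w)=\sum_{j=1}^4g_j(u_j)+\max\bigl(\|w\|,\beta(u)\bigr),
\end{equation}
and the threshold is $K=W\kappa^4+\nu_0$. For a chamber $T$ and $Q\in\cQ(s)$, define the polyhedron
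\[
Q_T=\{(u,w)\in Q\times\overline T:\|w\|\geq\beta(u)\}.
\]

\begin{lemma}\label{lem:complete}
If a strict assignment satisfies $\Gamma$, then $f$ has a compatible complex with $K$ cells.
\end{lemma}
\begin{proof}
Let $s$ be the assignment. By Lemma~\ref{lem:gadget}, the sets $Q\times\RR^m$ with $Q\in\cQ(s)$ form a complex compatible with $\sum_jg_j$. Apply Lemma~\ref{lem:refine} with $\psi=\max(\|w\|,\beta)$. It splits $Q\times\RR^m$ into the $W$ cells $Q_T$ and, if $Q$ meets the bump of a test $\gamma$, one further cell $\{u\in Q,\ \|w\|\leq\beta_\gamma(u)\}$. The resulting complex is compatible with $f$ and has $W\kappa^4+\nu(s)=K$ cells.
\end{proof}

For the converse, let $\cP$ be an arbitrary complex compatible with $f$. Consider the disjoint open sets
\[
\Omega_0=\{(u,w):\|w\|<\beta(u)\},\qquad\Omega_T=\{(u,w):w\in T,\ \|w\|>\beta(u)\},
\]
where $T$ ranges over the chambers. If $(u,w)$ lies in none of them, then $f(u,\cdot)$ is not affine near $w$, so $(u,w)$ is a breakpoint. The interior of each cell therefore lies in exactly one of these sets. This partitions $\cP$ into classes $\cP_0$ and $\cP_T$, and a cell that meets one of the open sets belongs to its class.

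\begin{lemma}\label{lem:rigid}
For every chamber $T$, we have $|\cP_T|\geq\kappa^4$. If equality holds, there is an assignment $s$ with $\cP_T=\{Q_T:Q\in\cQ(s)\}$.
\end{lemma}
\begin{proof}
Let $T'=\{w\in T:\|w\|>1\}$. This set is open and convex, and $V^4\times T'\subseteq\Omega_T$. On $\Omega_T$, the function $f$ is $\sum_jg_j(u_j)$ plus a linear function of $w$. The projection of a cell of $\cP_T$ to copy $j$ is thus a full-dimensional polyhedron without breakpoints of $g_j$ in its interior. By Lemma~\ref{lem:cores}(iii), it meets at most one core.

For each tuple $U=(U_1,\dots,U_4)$ of cores, one from each copy, the set $U_1\times\dots\times U_4\times T'$ is covered by cells of $\cP_T$. No cell meets two of these $\kappa^4$ sets, which proves the inequality. Suppose that equality holds. Then each of these sets is contained in a single cell $C_U$, and $\cP_T$ consists of these cells. We determine them in three steps.

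\emph{Slices through fixed cores.} Fix $U'=(U_2,U_3,U_4)$ and put $Y=U_2\times U_3\times U_4\times T'$. For $v\in Y$, the slice $V\times\{v\}$ meets only the $\kappa$ cells $C_{(U_1,U')}$. The trace of $\cP$ on it is compatible with $g_1$, so by Lemma~\ref{lem:gadget} it is $\cC_1(s^v)$ for some $s^v$.

Let $a$ be an address, and let $U_1^+$ and $U_1^-$ be the upper and lower core of a central block $B$ with this address. Fix a hyperplane separating $C_{(U_1^+,U')}$ from $C_{(U_1^-,U')}$. It does not contain the slice, because the slice contains interior points of these cells. It contains the intersection of their traces, so it meets the slice in the hyperplane $y=s^v(a)\lambda_B$. These sections of one hyperplane are parallel for all $v\in Y$. Hence $s^v(a)$ does not depend on $v$, and we may write $s^{U'}$ for $s^v$.

\emph{Changing the cores.} Let $Q(U_1)$ be the cell of $\cC_1(s^{U'})$ that contains $U_1$. As cells are closed,
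\begin{equation}\label{eq:cylinder}
Q(U_1)\times\overline Y\subseteq C_{(U_1,U')}.
\end{equation}
Let $v\in\overline Y$. The traces of the cells $C_{(U_1,U')}$ on $V\times\{v\}$ are pairwise different, since each contains its own core and meets no other. So they have disjoint interiors. They contain the sets $Q(U_1)$, which already cover $V$. Thus the trace of $\cP$ is $\cC_1(s^{U'})$ for every $v\in\overline Y$.

It follows that two tuples $U'$ whose sets $\overline Y$ intersect give the same map $s^{U'}$. By Lemma~\ref{lem:cores}(ii), these finitely many closed sets have a connected union. So $s^{U'}$ is one map $s_1$, independent of $U'$. The same argument for the other copies gives $s_2,s_3,s_4$.

\emph{From slices to cells.} Let $F$ be a facet of $Q(U_1)$. The set $\cC_1(s_1)$ is a complex, being a trace, so $F$ is also a facet of some other cell $Q(\widetilde U_1)$. By \eqref{eq:cylinder}, a hyperplane separating $C_{(U_1,U')}$ from $C_{(\widetilde U_1,U')}$ contains $F\times Y$. It therefore equals $\operatorname{aff}(F)\times V^3\times\RR^m$. So $C_U$ satisfies every facet inequality of $Q(U_1)$. The same holds in the other copies. Consequently $C_U\subseteq Q_T$, where $Q\in\cQ(s)$ contains $U_1\times\dots\times U_4$. The cells $C_U$ cover $\overline{\Omega_T}$, while the polyhedra $Q_T$ lie in this set and have disjoint interiors. Hence all these inclusions are equalities.
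\end{proof}

\begin{lemma}\label{lem:sound}
If $|\cP|\leq K$, then there are a chamber $T$ and an assignment $s$ satisfying $\Gamma$ such that $\cP_T=\{Q_T:Q\in\cQ(s)\}$.
\end{lemma}
\begin{proof}
Since $\nu_0\leq\kappa^4<W$, we have $K<W(\kappa^4+1)$. By Lemma~\ref{lem:rigid}, some chamber $T$ has $\cP_T=\{Q_T:Q\in\cQ(s)\}$ for an assignment $s$, and moreover $|\cP_0|\leq\nu_0$. By Lemma~\ref{lem:count}(ii), it suffices to prove $\nu(s)\leq|\cP_0|$.

We first show that every cell of $\cP_0$ projects into a single product of blocks. Near a point of $\Omega_0$ we have $f=\sum_jg_j+\beta_\gamma$ for one test $\gamma$. By \eqref{eq:small} and Lemma~\ref{lem:count}(i), the maximum term in each $g_j$ vanishes there. Note that
\[
\max(0,|y|-\rho)=\tfrac12|y-\rho|+\tfrac12|y+\rho|-\rho.
\]
So, locally, $f$ is an affine function plus one term $\alpha|h(u_j)|$ for each wall $\{h(u_j)=0\}$ through the point, where $\alpha$ is $1-3$ or $1-3/2$. These walls are distinct hyperplanes and the coefficients are nonzero. Every point of $\Omega_0$ on a wall is thus a breakpoint, which proves the claim.

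Now let $Q\in\cQ(s)$ meet the bump of a test $\gamma$. Then $Q^\circ$ meets it as well, and $Q_T$ has a facet $F_Q$ in the hyperplane $\ell_T(w)=\beta_\gamma(u)$, where $\ell_T$ is the linear function that agrees with the norm on $T$. Let $C(Q)$ be the other cell of $\cP$ with facet $F_Q$. Points just across the relative interior of $F_Q$ lie in $\Omega_0$ and project into $Q^\circ$. So $C(Q)$ belongs to $\cP_0$ and projects into the product of blocks that contains $Q$.

Suppose that $C(Q)=C(Q')$. Then $Q$ and $Q'$ lie in the same product of blocks, so $F_Q$ and $F_{Q'}$ lie in the same hyperplane. They are facets of the same polyhedron, hence equal. A facet belongs to only two cells, so $Q=Q'$. Thus $Q\mapsto C(Q)$ is injective, and $\nu(s)\leq|\cP_0|$.
\end{proof}

\subsection{Hardness of deciding and counting}

\begin{lemma}\label{lem:network}
In both cases of Lemma~\ref{lem:algebra}, a network with two hidden layers that computes $f$ can be constructed from $\Phi$ in polynomial time.
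\end{lemma}
\begin{proof}
The function $\dist$ is a sum of $k$ univariate CPWL functions with $2q$ pieces each. So $\lambda$, $|y|$, $\|w\|$, each $|h|$, and each $\beta_\gamma$ is an affine combination of polynomially many neurons in the first hidden layer. Because the bumps are disjoint,
\begin{equation}\label{eq:network}
f=\Bigl(\|w\|+\sum_{j=1}^4\sum_{h\in\mathcal H_j}|h(u_j)|\Bigr)+\sum_{j=1}^4\max\bigl(0,-\theta\lambda(u_j)-|y_j|\bigr)+\sum_{\gamma\in\Gamma}\max\bigl(0,\beta_\gamma(u)-\|w\|\bigr).
\end{equation}
The first bracket is nonnegative, so it passes through one neuron of the second hidden layer. Each maximum takes one further neuron. This settles case (b).

In case (a), the last sum has exponentially many terms, and we replace each family $\Gamma'$ by a single neuron. Take the CNF formula of the family, without repeated literals in a clause. If a bit corresponds to the input coordinate $z$, represent its positive literal by $z/(2b)$ and its negative literal by $1-z/(2b)$. For a clause $J$, let $\ell_J(u)$ be the sum of its literals. Using the type of the family, define
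\[
\widehat\beta(u)=-c_0+\sum_{j=1}^4\Bigl(c_jy_j-3\dist(x_j)-3|h_e(u_j)|-3\max(0,|y_j|-\rho_j)\Bigr)-\sum_J\max\bigl(0,2-4\ell_J(u)\bigr).
\]
This is again an affine combination of polynomially many neurons in the first hidden layer.

Suppose that $\sum_j\dist(x_j)\geq1/4$. Then the estimate \eqref{eq:small} shows that $\widehat\beta$ and all $\beta_\gamma$ are negative. Otherwise, let $a\in A^4$ be the nearest tuple of addresses. Each $\ell_J(u)$ is within $1/4$ of the number of literals of $J$ that are true at $a$. If $a$ violates a clause, the sum over $J$ is at least $1$, so $\widehat\beta$ is negative, as are all $\beta_\gamma$ with $\gamma\in\Gamma'$. If $a$ satisfies all clauses, the sum over $J$ vanishes. Then $\widehat\beta=\beta_\gamma$ for the test $\gamma\in\Gamma'$ located at $a$, and the other $\beta_\gamma$ are negative. In every case,
\[
\max\bigl(0,\widehat\beta(u)-\|w\|\bigr)=\sum_{\gamma\in\Gamma'}\max\bigl(0,\beta_\gamma(u)-\|w\|\bigr).\qedhere
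\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a bounded system $\Phi$, construct the network $N$ of Lemma~\ref{lem:network}. By Lemmas~\ref{lem:algebra} and~\ref{lem:count}, the number $K=W\kappa^4+\nu_0$ can be computed in polynomial time. By Lemmas~\ref{lem:algebra}, \ref{lem:complete}, and~\ref{lem:sound}, the system $\Phi$ is solvable if and only if $R_3(N)\leq K$. For explicit systems, the input dimension is $4(k+2)+m=14$. Since $f\geq0$, we can reach $L$ hidden layers by appending layers with one neuron each. Theorem~\ref{thm:systems} gives hardness in both parts, and Theorem~\ref{thm:upper} below gives membership.
\end{proof}

\begin{corollary}\label{cor:time}
Fix $L\geq2$ and consider \textsc{Convex region counting} for networks with $L$ hidden layers.
\begin{enumerate}
\item[(i)] There is an $\varepsilon>0$ such that no deterministic algorithm solves it in time $O(2^{\langle N\rangle^\varepsilon})$.
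\item[(ii)] If it can be solved in time $2^{\mathrm{poly}(\langle N\rangle)}$, then $\mathsf{EXP}=\mathsf{NEXP}=\sER$. If it can be solved in polynomial space, then $\mathsf{PSPACE}=\mathsf{NEXP}=\sER$.
\end{enumerate}
\end{corollary}
\begin{proof}
A counting algorithm solves the decision problem, so (ii) follows from Theorem~\ref{thm:main}(a). For (i), the time hierarchy theorem gives a language in \textsf{EXP} that cannot be decided in time $O(2^r)$ on inputs of length $r$. It reduces to \textsc{Convex region decision} with $\langle N\rangle=O(r^c)$ for some constant $c$. An algorithm as in (i) with $\varepsilon<1/c$ would decide it in time $2^{o(r)}$.
\end{proof}

The real coefficients in the definition of a complex cannot be avoided.

\begin{corollary}
There is a rational network with two hidden layers and $14$ inputs such that every smallest compatible complex has a facet that lies in no rational hyperplane.
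\end{corollary}
\begin{proof}
Apply the reduction to $X_1=1/8$, $X_1X_1=X_2$, $X_3+X_3=X_2$, $X_4X_4=X_3$. This bounded system is solvable, and every solution has $X_4=\pm1/\sqrt{128}$. A smallest complex has at most $K$ cells. By Lemmas~\ref{lem:sound} and~\ref{lem:algebra}, it has a facet in a hyperplane $y_1=\sigma\lambda_B(u_1)$ with $\sigma=\theta X_4/2$. The coefficients of $t_1$ and $y_1$ in this equation have the irrational ratio $\pm\sigma$.
\end{proof}

\section{Counting regions using exponential space}\label{sec:space}

A smallest complex has at most exponentially many cells, so a real RAM can guess it. The conditions to be verified quantify over all inputs, but it is enough to check one input in each face of a suitable hyperplane arrangement.

\begin{theorem}\label{thm:upper}
\textsc{Convex region decision} is in $\sER$ for arbitrary networks. It is in $\ER$ if the input dimension and the number of hidden layers are fixed. \textsc{Convex region counting} can be solved in exponential space in the first case and in polynomial space in the second.
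\end{theorem}
\begin{proof}
Let $N$ have $n$ inputs and $L$ hidden layers. First compute the list $\cL$ of its activation patterns. To do so, extend partial patterns one neuron at a time, layer by layer, and discard infeasible ones by linear programming. This takes time $2^{\mathrm{poly}(\langle N\rangle)}$. Once the pattern of the earlier layers is fixed, the preactivations of a layer are affine and have $\langle N\rangle^{O(n)}$ sign vectors. So there are $\langle N\rangle^{O(nL)}$ feasible partial patterns, and the time is polynomial for fixed $n$ and $L$.

Recall that $R_3(N)\leq|\cL|$. Guess a positive integer $r\leq\min(K,|\cL|)$ and real affine functions $p_i$ and $\ell_{ij}$ for $i,j\in[r]$ with $i\neq j$. Put $P_i=\{x:\ell_{ij}(x)\geq0\text{ for all }j\neq i\}$, and accept if the following conditions hold.
\begin{enumerate}
\item For each $i$, some $x$ satisfies $\ell_{ij}(x)>0$ for all $j\neq i$.
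\item Every $x\in\RR^n$ lies in some $P_i$.
\item For $x\in P_i$ and $j\neq i$, we have $x\in P_j$ if and only if $\ell_{ij}(x)=0$.
\item For $x\in P_i$, we have $f_N(x)=p_i(x)$.
\end{enumerate}
These conditions imply that the $P_i$ form a compatible complex. Conversely, let $P_1,\dots,P_r$ be a compatible complex. Choose $\ell_{ij}$ nonnegative on $P_i$ so that its zeros in $P_i$ are exactly the proper face $P_i\cap P_j$, with $\ell_{ij}=1$ if this face is empty. Every facet of $P_i$ is such a face, so these inequalities define $P_i$. With $p_i$ the affine function computed on $P_i$, all four conditions hold.

To check the conditions, let $\mathcal F$ consist of all $\ell_{ij}$ and, for each pattern in $\cL$, its affine preactivations and the differences between its affine output and each $p_i$. The signs of these functions at $x$ determine the activation pattern of $x$, the sets $P_i$ that contain $x$, and whether $f_N(x)=p_i(x)$. It therefore suffices to evaluate the conditions on a finite set that meets every relatively open face of the arrangement defined by the nonconstant members of $\mathcal F$.

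We construct such a set as follows. For each set of at most $n$ hyperplanes with nonempty intersection, compute a point of the intersection by Gaussian elimination. Choose an open cube that contains all these points. The closure of each face contains a minimal face, which is such an intersection, so every face meets the cube. Add the $2n$ bounding hyperplanes of the cube to the arrangement. The part of an original face inside the cube is the relative interior of a polytope whose vertices are vertices of the enlarged arrangement. It contains the barycenter of any maximal affinely independent set of vertices of this polytope. So we may take the barycenters of all sets of at most $n+1$ vertices of the enlarged arrangement.

Computing these points and checking the conditions takes $(|\mathcal F|+2n)^{O(n^2)}$ operations. Since $|\mathcal F|$ is polynomial in $|\cL|$ and $\langle N\rangle$, this is $2^{\mathrm{poly}(\langle N\rangle)}$ in general and polynomial for fixed $n$ and $L$. Theorem~\ref{thm:ram} gives both memberships. To count, try $K=1,\dots,|\cL|$ in turn, and use $\sER\subseteq\textsf{EXPSPACE}$ and $\ER\subseteq\textsf{PSPACE}$.
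\end{proof}

\section{Conclusion}

Counting convex regions is \textsf{\#P}-complete for one hidden layer \cite{shr}. We showed that a second hidden layer makes the threshold problem $\sER$-complete, and that further layers do not make it harder. The number of convex regions is thus computable, but provably not in polynomial time, and not in exponential time unless $\textsf{EXP}=\textsf{NEXP}$.

Several questions remain. Our reduction has only a small relative gap, so it does not show whether approximation within a constant factor is \textsf{NEXP}-hard. We did not optimize the dimension $14$, and we do not know whether $\ER$-hardness holds in dimension two or three. Finally, our proof uses that cells meet face to face. It would be interesting to determine the complexity for convex partitions and convex covers without this requirement.

\end{document}
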